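# A Short Proof of the Optimal Rates for Minimizing the Sum of Three Convex Functions with a Linear Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Ko and Won (2019) showed that the primal-dual algorithm OS3X minimizes a sum of three convex functions with a linear operator at the optimal rate. Their result consists of four theorems, covering exact and noisy gradients on bounded and unbounded domains. We derive all four from one inequality: the weighted gap lies below the difference of two quadratics with the same Hessian. This difference is affine, so the inequality can be checked by computing one gradient and one value per iteration. Its slope supplies the perturbation vector needed on unbounded domains. The proof is self-contained, covers the whole algorithm class, and gives the same or smaller constants under weaker conditions.

## 1 Introduction

This paper concerns the problem

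$$\min_{x\in\mathbb R^p} f(x)+g(x)+h(Kx), \tag{P}$$

where $f$, $g$ and $h$ are closed proper convex functions, $f$ has an $L_f$-Lipschitz gradient on $\mathbb R^p$, and $K\in\mathbb R^{l\times p}$ satisfies $\|K\|\le L_K$. The functions $g$ and $h$ are accessed through the maps $\mathbf{prox}_\phi(u)=\arg\min_x\{\phi(x)+\frac12\|x-u\|^2\}$. Unmarked norms are Euclidean or operator norms, and $\|z\|_M^2=\langle Mz,z\rangle$. Instances of (P) include the sparse generalized lasso, the elastic net, and nonnegative image reconstruction with a total variation penalty.

### 1.1 Primal-dual formulation

Let $h^*$ be the conjugate of $h$, and put $\mathcal X=\mathbf{dom}\,g$, $\mathcal Y=\mathbf{dom}\,h^*$ and $\mathcal Z=\mathcal X\times\mathcal Y$. The saddle-point form of (P) is

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+g(x)+\langle Kx,y\rangle-h^*(y). \tag{PD}$$

As in Ko and Won (2019), cited below as [KW], we assume that (PD) has a saddle point $\hat z=(\hat x,\hat y)$.

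### 1.2 Optimal rate of convergence

The main result of [KW], their Theorems 1–4, gives OS3X the rate

$$O\left(\frac{L_f}{N^2}+\frac{L_K}{N}+\frac{\chi}{\sqrt N}\right) \tag{1}$$

after $N$ iterations, where $\chi^2$ bounds the variance of the gradient noise. The rate is optimal by earlier lower bounds (Nesterov, 2004; Nemirovski, 2004; see Chen et al., 2014). Our subject is the proof that it is attained.

### 1.3 Contributions

We prove the four theorems and their corollaries from a single affine bound on the gap (Proposition 1). This removes three parts of the usual analysis.

1. **Cross terms.** The usual proof expands three-point identities, splits and telescopes bilinear terms, and bounds them once inside the sum and again at its end. We use a potential that is a sum of two squares, and evaluate it at one point.
2. **The perturbation vector.** It needs no separate construction or term-by-term estimate. It is a multiple of the slope of the affine bound, and nonnegativity of the potential controls its size.
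3. **Noise.** No second recursion or auxiliary sequence of iterates is needed. The noise adds an affine term to the same bound.

Beyond convexity and the existence of $\hat z$, the proof uses only the descent inequality for $f$, the optimality condition of a proximal step, and orthogonality of martingale differences.

## 2 Related works

OS3X descends from the methods of Chambolle and Pock (2011), Condat (2013) and Vũ (2013). Chen et al. (2014) obtained (1) for two functions, in all four settings, treating noise with the auxiliary sequence of Nemirovski et al. (2009). Ko et al. (2019) extended their method to a family with matrix parameters. For three functions, [KW] pass from a one-step inequality to two lemmas, and from these to the four theorems. Zhao et al. (2019) gave an optimal stochastic three-function method at the same time.

The most direct earlier proof that we know is that of Driggs et al. (2024, Lemmas 3.1–3.2 and Theorem 4.1). It treats the member $B=0$ of the family with exact gradients and a gap restricted to a compact set, and it uses the cross-term calculation described above. Condat et al. (2026) and Sadiev et al. (2026) give unified Lyapunov analyses of related methods. These rely on primal or dual strong convexity and do not cover the theorems considered here.

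Several ingredients of our proof are borrowed. Step 1 of Proposition 1 is the standard averaging argument for accelerated methods (Tseng, 2008; Chen et al., 2014), and corresponds to Proposition 1 of [KW]. When expanded, our potential is an energy of the type used by Malitsky and Tam (2020). Its closest relative is the Lyapunov function of Morin et al. (2021, Lemma 3.1), which is centered at a momentum-corrected iterate. Quadratics added incrementally at the current iterate are familiar from online learning (McMahan, 2017). Affine models of the error underlie estimate sequences (Nesterov, 2004), accuracy certificates (Nemirovski et al., 2010), and the perturbed gap of Monteiro and Svaiter (2011). What we add is the two-square form of the potential, the resulting one-point verification, and the deduction of all four theorems from it.

## 3 Algorithm OS3X

The algorithm of [KW] takes a matrix $B\in\mathbb R^{l\times p}$, nonrandom parameters $\rho_k,\theta_k$, positive nonrandom step sizes $\tau_k,\sigma_k$, and a starting point $\tilde z^0=\tilde z^1=z^1$. Write $z^k=(x^k,y^k)$, $\tilde z^k=(\tilde x^k,\tilde y^k)$ and $d^k=(d_x^k,d_y^k)=\tilde z^{k+1}-\tilde z^k$. For $k\ge1$,

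$$
\begin{aligned}
x_{md}^k&=(1-\rho_k)x^k+\rho_k\tilde x^k,\\
\bar u^k&=K\tilde x^k+\theta_kKd_x^{k-1},\\
\tilde y^{k+1}&=\mathbf{prox}_{\sigma_kh^*}(\tilde y^k+\sigma_k\bar u^k),\\
\tilde v^{k+1}&=K^T\tilde y^{k+1}+B^Td_y^k-\theta_kB^Td_y^{k-1},\\
\tilde x^{k+1}&=\mathbf{prox}_{\tau_kg}\big(\tilde x^k-\tau_k(\nabla f(x_{md}^k)+\delta^k+\tilde v^{k+1})\big),\\
z^{k+1}&=(1-\rho_k)z^k+\rho_k\tilde z^{k+1}.
\end{aligned}\tag{2}
$$

Here $\delta^k$ is the gradient error. Since $d^0=0$, the value of $\theta_1$ plays no role.

**Conditions on the parameters.** Throughout, we assume that for some $q,r\in(0,1)$ and $s\in(0,1]$,

$$\rho_1=1,\qquad \rho_k^{-1}-1=\theta_k\rho_{k-1}^{-1}\quad(k\ge2), \tag{3}$$

$$0<\theta_k\le\min(\tau_{k-1}/\tau_k,\ \sigma_{k-1}/\sigma_k)\quad(k\ge2), \tag{4}$$

$$\frac{s-q}{\tau_k}-\frac{L_K^2\sigma_k}{r}\ge L_f\rho_k,\qquad \frac{1-r}{\sigma_k}-\frac{\|B\|^2\tau_k}{q}\ge0\quad(k\ge1). \tag{5}$$

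For bounded domains we add

$$z^1\in\mathcal Z,\qquad \sup_{x,x'\in\mathcal X}\|x-x'\|^2\le2\Omega_X^2,\qquad \sup_{y,y'\in\mathcal Y}\|y-y'\|^2\le2\Omega_Y^2. \tag{6}$$

For unbounded domains we add instead

$$\theta_k=\tau_{k-1}/\tau_k=\sigma_{k-1}/\sigma_k\quad(k\ge2). \tag{7}$$

A bound on $z^{k+1}$ needs these conditions only up to index $k$.

**Remark 1.** These conditions follow from [KW, (14)–(16), (20), (28)]. We do not need their requirements that the step sizes be nondecreasing, that $r<1/2$ on unbounded domains, or that their constant $t$ be less than $1$. Two of our conditions are tacit there. One is $z^1\in\mathcal Z$ in the bounded case. The other is $\rho_1=1$, which they state in Theorems 1, 3 and 4 but do not repeat in Theorem 2. It is needed there too: as $\rho_1\to0$, the bounds for $k=1$ would vanish while $z^2\to z^1$.

**Choice of the parameters.** The corollaries use the choices of [KW]. Let $\|B\|\le bL_K$ and $q<s$, and take

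$$\rho_k=\frac2{k+1},\quad\theta_k=\frac{k-1}k,\quad P_1=\frac1{s-q},\quad P_2\ge\max\Big\{\frac1{r(s-q)},\frac{b^2}{q(1-r)}\Big\},\quad P_3>0. \tag{8}$$

For bounded domains, the step sizes are given by

$$\frac1{\tau_k}=\frac{2P_1L_f}k+\frac{P_2L_K\Omega_Y}{\Omega_X}+\frac{P_3\chi\sqrt k}{\Omega_X},\qquad \sigma_k=\frac{\Omega_Y}{L_K\Omega_X}. \tag{9}$$

For unbounded domains and $k\le N$, they are given by

$$\frac k{\tau_k}=2P_1L_f+P_2NL_K+P_3\chi(N+1)\sqrt N,\qquad \frac k{\sigma_k}=NL_K+P_3\chi(N+1)\sqrt N. \tag{10}$$

With $\chi=0$ this is [KW, (10)]. In general it is [KW, (12)] with their $N$ equal to our $N+1$. For this choice we write

$$\Delta_N:=\frac{\rho_N}{\tau_N}=\frac{4P_1L_f}{N(N+1)}+\frac{2P_2L_K}{N+1}+\frac{2P_3\chi}{\sqrt N}.$$

## 4 Convergence analysis

Let $\mathcal G(\tilde z,z)=\mathcal L(\tilde x,y)-\mathcal L(x,\tilde y)$. The gap and the perturbed gap are

$$\mathcal G^\star(\tilde z)=\sup_{z\in\mathcal Z}\mathcal G(\tilde z,z),\qquad \tilde{\mathcal G}(\tilde z,v)=\sup_{z\in\mathcal Z}\{\mathcal G(\tilde z,z)-\langle v,\tilde z-z\rangle\}.$$

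Define weights by $\gamma_1=\tau_1$ and $\gamma_k=\gamma_{k-1}/\theta_k$. These are the weights of [KW] up to a common factor, which cancels in the bounds. For unbounded domains, put

$$\kappa=\frac{\tau_1}{\sigma_1},\qquad m=\max(q,r),\qquad C=1+\frac1{1-m},$$

$$R^2=\|\hat x-x^1\|^2+\kappa\|\hat y-y^1\|^2,\qquad D_0=\|\hat x-x^1\|+\kappa\|\hat y-y^1\|.$$

Theorems and corollaries are numbered as in [KW].

### 4.1 Deterministic setting

Here $\delta^k=0$, $\chi=0$ and $s=1$.

#### 4.1.1 Bounded domains

**Theorem 1.** *Under (3)–(6), for $k\ge1$,*

$$\mathcal G^\star(z^{k+1})\le\frac{\rho_k}{\tau_k}\Omega_X^2+\frac{\rho_k}{\sigma_k}\Omega_Y^2.$$

**Corollary 1.** *Under (6), the choices (8) and (9) give*

$$\mathcal G^\star(z^{k+1})\le\frac{4P_1L_f\Omega_X^2}{k(k+1)}+\frac{2(P_2+1)L_K\Omega_X\Omega_Y}{k+1}.$$

#### 4.1.2 Unbounded domains

**Theorem 2.** *Under (3)–(5) and (7), for each $k\ge1$ there is a vector $v^{k+1}$ with*

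$$\tilde{\mathcal G}(z^{k+1},v^{k+1})\le\frac{\rho_k}{\tau_k}CR^2,\qquad \|v^{k+1}\|\le\frac{\rho_k}{\tau_k}\big(D_0+\max(1,\sqrt\kappa)R\big).$$

**Corollary 2.** *The choices (8) and (10) give*

$$\tilde{\mathcal G}(z^{N+1},v^{N+1})\le CR^2\Delta_N,\qquad \|v^{N+1}\|\le(D_0+R)\Delta_N.$$

### 4.2 Stochastic setting

Here $s<1$, and the errors satisfy

$$\mathbb E[\delta^k\mid\delta^1,\dots,\delta^{k-1}]=0,\qquad \mathbb E\|\delta^k\|^2\le\chi^2. \tag{11}$$

#### 4.2.1 Bounded domains

**Theorem 3.** *Under (3)–(6) and (11), for $k\ge1$,*

$$\mathbb E\,\mathcal G^\star(z^{k+1})\le\frac{2\rho_k}{\tau_k}\Omega_X^2+\frac{\rho_k}{\sigma_k}\Omega_Y^2+\frac{\rho_k}{2\gamma_k}\,\frac{2-s}{1-s}\,\chi^2\sum_{i=1}^k\gamma_i\tau_i.$$

**Corollary 3.** *Under (6) and (11), the choices (8) and (9) give*

$$\mathbb E\,\mathcal G^\star(z^{k+1})\le\frac{8P_1L_f\Omega_X^2}{k(k+1)}+\frac{(4P_2+2)L_K\Omega_X\Omega_Y}{k+1}+\Big(4P_3+\frac{2\sqrt2(2-s)}{3P_3(1-s)}\Big)\frac{\chi\Omega_X}{\sqrt k}.$$

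#### 4.2.2 Unbounded domains

**Theorem 4.** *Assume (3)–(5), (7) and (11). For $k\ge1$, let $S^2=\frac{2-s}{1-s}\chi^2\sum_{i=1}^k\tau_i^2$. There is a random vector $v^{k+1}$ with*

$$\mathbb E\,\tilde{\mathcal G}(z^{k+1},v^{k+1})\le\frac{\rho_k}{\tau_k}C(R^2+S^2),$$

$$\mathbb E\|v^{k+1}\|\le\frac{\rho_k}{\tau_k}\Big(D_0+S+\max(1,\sqrt\kappa)\sqrt{R^2+S^2}\Big).$$

**Corollary 4.** *Under (11), the choices (8) and (10), with $P_3=\sqrt{(2-s)/(1-s)}/\tilde R$ for any $\tilde R>0$, give*

$$\mathbb E\,\tilde{\mathcal G}(z^{N+1},v^{N+1})\le C(R^2+\tilde R^2/3)\Delta_N,\qquad \mathbb E\|v^{N+1}\|\le(3R+2\tilde R/\sqrt3)\Delta_N.$$

**Remark 2.** Theorems 1–4 imply those of [KW]. Theorem 1 is their (17), and Theorem 3 is their (29) with the coefficient of $\Omega_Y^2$ halved. For $r<1/2$,

$$C=2+\frac m{1-m}\le2+\frac q{1-q}+\frac{2r+1}{1-2r}.$$

The right side is the constant in their (21), and it is smaller than both coefficients in their (33). Their constants $\mu=(1-q)^{-1/2}$ and $\nu=\sqrt{2/(\kappa(1-2r))}$ satisfy $\mu+\kappa\nu\ge\max(1,\sqrt\kappa)$. Since $\rho_k/\sigma_k=\kappa\rho_k/\tau_k$, their (22) and (34) follow, even with the terms containing $L_K$ and $\|B\|$ deleted.

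### 4.3 Proofs

Put

$$\Gamma_k=\gamma_k/\rho_k,\qquad H_k=\gamma_k\,\mathrm{diag}(\tau_k^{-1}I,\sigma_k^{-1}I),\qquad Q=\mathrm{diag}(qI,rI),\qquad w^k=\gamma_k(B^Td_y^k,\,Kd_x^k),$$

with $\Gamma_0=0$, $H_0=0$ and $w^0=0$. Conditions (3) and (4) give $0<\rho_k\le1$, $(1-\rho_k)\Gamma_k=\Gamma_{k-1}$ and $H_k\succeq H_{k-1}$.

The two quadratics are

$$\Phi_k(z)=\tfrac12\|z-\tilde z^{k+1}\|^2_{(I-Q)H_k}+\tfrac12\|z-\tilde z^{k+1}-(QH_k)^{-1}w^k\|^2_{QH_k},$$

$$U_k(z)=\sum_{i=1}^k\Big(\tfrac12\|z-\tilde z^i\|^2_{H_i-H_{i-1}}+n_i(x)\Big),$$

with $\Phi_0=U_0=0$. In the deterministic setting $n_i=0$. In the stochastic setting,

$$n_i(x)=\gamma_i\langle\delta^i,x-\tilde x^i\rangle+\frac{\gamma_i\tau_i}{2(1-s)}\|\delta^i\|^2.$$

Both quadratics have Hessian $H_k$, so $A_k:=U_k-\Phi_k$ is affine. Also $A_k\le U_k$, because $\Phi_k\ge0$.

**Proposition 1.** *Under (3)–(5), for all $k\ge1$ and $z\in\mathcal Z$,*

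$$\Gamma_k\,\mathcal G(z^{k+1},z)\le A_k(z).$$

*Proof. Step 1: averaging.* Let $\mathcal L_k$ be $\mathcal L$ with $f$ replaced by its tangent at $x_{md}^k$, so that $\mathcal L_k\le\mathcal L\le\mathcal L_k+\frac{L_f}2\|x-x_{md}^k\|^2$. Since $x^{k+1}-x_{md}^k=\rho_kd_x^k$, convexity in $x$ and concavity in $y$ give

$$
\begin{aligned}
\mathcal L(x^{k+1},y)&\le(1-\rho_k)\mathcal L(x^k,y)+\rho_k\mathcal L_k(\tilde x^{k+1},y)+\tfrac12L_f\rho_k^2\|d_x^k\|^2,\\
\mathcal L(x,y^{k+1})&\ge(1-\rho_k)\mathcal L(x,y^k)+\rho_k\mathcal L_k(x,\tilde y^{k+1}).
\end{aligned}
$$

For $k=1$, terms with coefficient zero are omitted. Subtracting and multiplying by $\Gamma_k$ yields

$$\Gamma_k\mathcal G(z^{k+1},z)-\Gamma_{k-1}\mathcal G(z^k,z)\le\psi(z):=\gamma_k\big[\mathcal L_k(\tilde x^{k+1},y)-\mathcal L_k(x,\tilde y^{k+1})+\tfrac12L_f\rho_k\|d_x^k\|^2\big].$$

By summation over $k$, it suffices to show that the concave function $\psi$ lies below the affine function

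$$a(z):=A_k(z)-A_{k-1}(z)=\tfrac12\|z-\tilde z^k\|^2_{H_k-H_{k-1}}+\Phi_{k-1}(z)-\Phi_k(z)+n_k(x). \tag{12}$$

We compare their slopes and values at $\tilde z^{k+1}$.

*Step 2: the slope.* The proximal steps in (2) mean that

$$-d_x^k/\tau_k-\nabla f(x_{md}^k)-\delta^k-\tilde v^{k+1}\in\partial g(\tilde x^{k+1}),\qquad -d_y^k/\sigma_k+\bar u^k\in\partial h^*(\tilde y^{k+1}).$$

Hence $\psi$ has at $\tilde z^{k+1}$ the supergradient

$$\gamma_k\begin{pmatrix}d_x^k/\tau_k+\delta^k+\tilde v^{k+1}-K^T\tilde y^{k+1}\\ d_y^k/\sigma_k+K\tilde x^{k+1}-\bar u^k\end{pmatrix}=H_kd^k+w^k-w^{k-1}+\gamma_k\begin{pmatrix}\delta^k\\0\end{pmatrix}.$$

Since $\nabla\Phi_k(z)=H_k(z-\tilde z^{k+1})-w^k$, differentiating (12) shows that this vector is exactly $\nabla a$.

*Step 3: the value.* Evaluate (12) at $\tilde z^{k+1}$ and discard the second square in $\Phi_{k-1}$. The first two terms then contribute

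$$\tfrac12\|d^k\|^2_{H_k-QH_{k-1}}\ge\tfrac12\|d^k\|^2_{(I-Q)H_k}.$$

For the other two terms we have

$$\Phi_k(\tilde z^{k+1})=\frac{\gamma_k}2\Big(\frac{\tau_k}q\|B^Td_y^k\|^2+\frac{\sigma_k}r\|Kd_x^k\|^2\Big),\qquad n_k(\tilde x^{k+1})\ge-\frac{\gamma_k(1-s)}{2\tau_k}\|d_x^k\|^2,$$

the latter by completing the square. Therefore, by (5),

$$
\begin{aligned}
a(\tilde z^{k+1})&\ge\frac{\gamma_k}2\Big(\frac{s-q}{\tau_k}-\frac{L_K^2\sigma_k}r\Big)\|d_x^k\|^2+\frac{\gamma_k}2\Big(\frac{1-r}{\sigma_k}-\frac{\|B\|^2\tau_k}q\Big)\|d_y^k\|^2\\
&\ge\tfrac12\gamma_kL_f\rho_k\|d_x^k\|^2=\psi(\tilde z^{k+1}).
\end{aligned}
$$

With Step 2, this gives $\psi\le a$. ∎

**Moments of the noise.** The affine function $W_k=\sum_{i\le k}n_i$ has gradient $\xi^k=\sum_{i\le k}\gamma_i\delta^i$. Put $V_k=\chi^2\sum_{i\le k}\gamma_i\tau_i$. The iterate $\tilde x^i$ depends only on $\delta^1,\dots,\delta^{i-1}$, and it is square integrable because all maps in (2) are Lipschitz. Thus (11) gives, for nonrandom $x$,

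$$\mathbb EW_k(x)\le\frac{V_k}{2(1-s)},\qquad \mathbb E\xi^k=0,\qquad \mathbb E\|\xi^k\|^2\le\chi^2\sum_{i\le k}\gamma_i^2\le\frac{\gamma_k}{\tau_k}V_k. \tag{13}$$

The last step uses $\gamma_i/\tau_i\le\gamma_k/\tau_k$. In the deterministic setting, read $W_k$, $\xi^k$, $V_k$, $V_k/(1-s)$ and $S$ as zero.

**Proof of Theorems 1 and 3.** All $\tilde z^i$ lie in $\mathcal Z$. For $z\in\mathcal Z$, Proposition 1 and (6) therefore give

$$\Gamma_k\mathcal G(z^{k+1},z)\le U_k(z)\le\frac{\gamma_k}{\tau_k}\Omega_X^2+\frac{\gamma_k}{\sigma_k}\Omega_Y^2+W_k(x).$$

With $W_k=0$, this is Theorem 1. With noise,

$$W_k(x)=W_k(x^1)+\langle\xi^k,x-x^1\rangle\le W_k(x^1)+\frac{\tau_k}{2\gamma_k}\|\xi^k\|^2+\frac{\gamma_k}{\tau_k}\Omega_X^2.$$

The right side does not depend on $z$. By (13), its first two terms have total mean at most $\frac{2-s}{2(1-s)}V_k$. This proves Theorem 3. ∎

**Proof of Theorems 2 and 4.** By (7), $\gamma_i=\tau_i$ and $H_i=H:=\mathrm{diag}(I,\kappa I)$ for all $i\ge1$. Hence

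$$U_i(z)=\tfrac12\|z-z^1\|_H^2+W_i(x),\qquad R=\|\hat z-z^1\|_H,\qquad S^2=V_k+\frac{V_k}{1-s}.$$

Take $v^{k+1}=-\nabla A_k/\Gamma_k$. Since $A_k$ is affine, Proposition 1 gives

$$\Gamma_k\tilde{\mathcal G}(z^{k+1},v^{k+1})\le A_k(z^{k+1})\le U_k(z^{k+1}). \tag{14}$$

At the saddle point, $\mathcal G(z^{i+1},\hat z)\ge0$, so Proposition 1 also gives $\Phi_i(\hat z)\le U_i(\hat z)$. By (13),

$$2\,\mathbb E\Phi_i(\hat z)\le R^2+S^2\qquad(1\le i\le k). \tag{15}$$

*The gap.* We have $2\Phi_i(\hat z)\ge(1-m)\|\tilde z^{i+1}-\hat z\|_H^2$, and $z^{k+1}$ is a convex combination of $\tilde z^2,\dots,\tilde z^{k+1}$ with nonrandom weights. So (15) implies

$$\mathbb E\|z^{k+1}-\hat z\|_H^2\le\frac{R^2+S^2}{1-m}.$$

Expanding $U_k$ about $\hat z$ and applying Young's inequality to the linear term gives

$$U_k(z^{k+1})\le U_k(\hat z)+\tfrac12\|\nabla U_k(\hat z)\|^2_{H^{-1}}+\|z^{k+1}-\hat z\|_H^2,$$

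where $\nabla U_k(\hat z)=H(\hat z-z^1)+(\xi^k,0)$. By (13), the first two terms have total mean at most $R^2+S^2/2$. Thus $\mathbb EU_k(z^{k+1})\le C(R^2+S^2)$. The gap bounds follow from (14) and $\Gamma_k=\tau_k/\rho_k$.

*The perturbation.* The quadratic $\Phi_k$ has Hessian $H$, so its minimum value is $\Phi_k(\hat z)-\frac12\|\nabla\Phi_k(\hat z)\|^2_{H^{-1}}$. This value is nonnegative, and consequently

$$\Gamma_k\|v^{k+1}\|=\|\nabla U_k(\hat z)-\nabla\Phi_k(\hat z)\|\le D_0+\|\xi^k\|+\max(1,\sqrt\kappa)\sqrt{2\Phi_k(\hat z)}.$$

Take expectations and apply Jensen's inequality, using (15) and $\mathbb E\|\xi^k\|^2\le V_k\le S^2$. ∎

**Proof of Corollaries 1–4.** The choice (8) satisfies (3) and gives $\gamma_k=k\gamma_1$. The sequences $k/\tau_k$ and $k/\sigma_k$ are nondecreasing under (9) and constant under (10), which gives (4) and (7) respectively. In both cases, with $k\le N$ for (10),

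$$1/\tau_k\ge P_1L_f\rho_k+P_2L_K^2\sigma_k.$$

Multiplying by $s-q$ gives the first part of (5). The same inequality yields $\tau_k\sigma_k\|B\|^2\le b^2/P_2\le q(1-r)$, which is the second part.

Corollaries 1 and 2 now follow by substitution. For Corollary 3, use also $\chi\tau_i\le\Omega_X/(P_3\sqrt i)$ and

$$\sum_{i\le k}\sqrt i\le\tfrac23(k+1)^{3/2}\le\tfrac{2\sqrt2}3(k+1)\sqrt k.$$

For Corollary 4, the bound $\sum_{i\le N}i^2\le N(N+1)^2/3$ gives $S^2\le\tilde R^2/3$. Finally, $P_2>1$ gives $\kappa\le1$, and hence $D_0\le2R$. ∎

## 5 Discussion

The recursion is analyzed only once, in Proposition 1. The update rules make the slopes agree, and the step-size condition orders the values at $\tilde z^{k+1}$. Bounding the resulting affine function over $\mathcal Z$ gives the bounded theorems. Its slope and its value at $z^{k+1}$ give the unbounded ones.

The weaker hypotheses are useful in one of the original applications. When $\chi>0$, the step sizes $\tau_k$ in (9) eventually decrease, so they fall outside the monotonicity condition in [KW, (16)]. Theorem 3 as stated here covers them.

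The argument uses the Euclidean geometry of [KW], both in the shifted square of $\Phi_k$ and in (13). We make no claim about the Bregman variants of Chen et al. (2014). As in [KW], the step sizes for unbounded domains depend on the horizon $N$.
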